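# WHEN TO END A WINNING STREAK: OPTIMAL STOPPING OF SUCCESS RUNS BY COUNTING

Claude

*Autonomous unpublished manuscript*

> A player pays $c>0$ for each independent toss of a coin with known probability $p$ of heads, $0<p<1$, and on quitting collects the length of the current run of heads. Starr's optimal policy and value for the game with no limit on the number of tosses are derived from one counting inequality, without dynamic programming, martingales or an existence theorem. The same inequality shows that the solutions of the truncated games converge to this solution, and bounds the loss due to truncation.

**1. Introduction.** A competitor who will be remembered only for a final winning streak, and who must pay to enter each contest, has to choose a moment to retire. Starr [7] solved this problem in the following form.

A coin is tossed independently, showing heads ($H$) with probability $p$, $0<p<1$, and tails ($T$) with probability $q=1-p$. Let $r_j$ be the number of consecutive heads with which the first $j$ tosses end, with $r_0=0$. Stopping after $j$ tosses pays

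$$\phi(j)=r_j-cj,$$

where $c>0$. A *policy* is a function $t$ of the sequence of tosses, with values in $\{0,1,\dots,\infty\}$, such that the first $j$ tosses decide whether $t>j$. Let $S$ be the class of policies with $P(t<\infty)=1$; their means need not be finite. Let $r\ge 0$ be the smallest integer with $p^{r+1}\le c$, and put

$$\tau=\inf\{j\ge0:r_j=r\},\qquad x=\sum_{k=1}^{r}(1-cp^{-k})=r-\frac{c(1-p^r)}{qp^r}. \tag{1}$$

Starr's main result [7, Theorems 2 and 3] is that $\tau$ is optimal in $S$, that its expected payoff is $x$, and that $\tau$ and $x$ are the limits of the solutions of the games restricted to $n$ tosses. We prove the first two assertions in Section 2 and the third in Section 3.

Starr finds the stopping boundary of each truncated game by induction and passes to the limit using a theorem of Chow and Robbins. He then inserts the mean waiting time for a run, taken from Feller, and solves for $r$. Ross [6] shortened the analysis by recasting the game so that a one-stage look-ahead rule is optimal. Ferguson [2] treated sums accumulated during a run by means of the principle of optimality. (These accounts of [2] and [6] are partly from memory.) In each approach, optimal stopping theory supplies a rule expressed through the unknown value of the game, which must then be found. Here a single count gives the threshold, the value and the optimality together, and no outside result is quoted.

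The devices used have precedents. Appending a pattern to a word is a classical way to compute waiting times; see Guibas and Odlyzko [3]. Inequality (2) below can also be obtained from the gambling-team martingale of Li [5], by optional stopping and Fatou's lemma. Rewriting an expected payoff so that it can be maximized by inspection is the method of Beibel and Lerche [1], developed for linear costs by Irle and Paulsen [4]. What is offered here is the count for an arbitrary policy, and the proof of Starr's theorem that results.

**2. The unrestricted game.** A policy that finishes with long runs must pay for them in tosses, as follows.

LEMMA. *For any policy $t$, let $a_k=P(t<\infty,\ r_t\ge k)$. Then*

$$Et\ \ge\ \sum_{k\ge1}p^{-k}a_k, \tag{2}$$

*with equality if $t\le\tau$.*

PROOF. For a finite word $w$ in $H$ and $T$, possibly empty, let $|w|$ be its length and $P(w)$ the probability that the tosses begin with $w$. Call $w$ *continuing* if $t>|w|$ on this event, and *terminal* if $t=|w|$. Then

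$$Et=\sum_{j\ge0}P(t>j)=\sum_{w\text{ continuing}}P(w).$$

For $k\ge1$ let $C_k$ be the set of words $w$ for which $wH^k$, that is, $w$ followed by $k$ heads, is terminal. These words $w$ are continuing. The sets $C_k$ are disjoint, because $t$ has only one value on the sequence $wHHH\cdots$. The words $wH^k$ with $w\in C_k$ are exactly the terminal words that end in at least $k$ heads, so

$$\sum_{w\in C_k}P(w)=p^{-k}a_k .$$

Summing over $k$ gives (2). If $t\le\tau$, then $t$ is finite on every sequence $wHHH\cdots$, so every continuing word lies in some $C_k$ and equality holds. ∎

THEOREM 1. *Let $0<p<1$ and $c>0$. Then $\tau\in S$, and for every $t\in S$ the expectation $E\phi(t)$ exists in $[-\infty,\infty)$ and satisfies*

$$E\phi(t)\le E\phi(\tau)=x.$$

PROOF. For $t=\tau$ we have $a_k=P(\tau<\infty)$ when $k\le r$, and $a_k=0$ when $k>r$. Equality in (2) shows that $E\tau<\infty$. Hence $P(\tau<\infty)=1$, $E\tau=\sum_{k=1}^r p^{-k}$, and $E\phi(\tau)=x$.

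Let $Et<\infty$. Since $Er_t=\sum_{k\ge1}a_k$, the Lemma gives

$$E\phi(t)\ \le\ \sum_{k\ge1}(1-cp^{-k})\,a_k\ \le\ \sum_{k=1}^{r}(1-cp^{-k})\ =\ x, \tag{3}$$

because $0\le a_k\le1$ and the coefficient $1-cp^{-k}$ is positive exactly when $k\le r$.

Finally, let $t\in S$ have $Et=\infty$. We use a tail estimate like the one in [7, Section 4]. Let $W$ be the sum of those indices $j$ for which $r_j>cj/2$, so that $EW\le\sum_j jp^{cj/2}<\infty$. Since $r_j\le j$, we have $r_j\le W+cj/2$ for every $j$. Thus $\phi(t)\le W-ct/2$, and $E\phi(t)=-\infty$. ∎

Formula (3) explains the threshold. The $k$th head of the final run earns $1$ and costs $cp^{-k}$, and the player should buy exactly those heads that show a profit.

**3. Approximation by truncated games.** Suppose that the current run has length $s$ and at most $m$ tosses remain. Let $v_m(s)$ be the largest attainable expectation of the final run length less the cost of the further tosses. There are only finitely many ways to play, and allowing another toss removes none of them. Hence the maximum exists, and

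$$s=v_0(s)\le v_1(s)\le v_2(s)\le\cdots. \tag{4}$$

The game restricted to $n$ tosses has value $x_n=v_n(0)$. As in [7], let $\tau_n$ be its optimal policy that stops as soon as nothing is gained by going on:

$$\tau_n=\min\{j:0\le j\le n,\ v_{n-j}(r_j)=r_j\},\qquad E\phi(\tau_n)=x_n. \tag{5}$$

THEOREM 2. *Let $0<p<1$ and $c>0$. As $n\to\infty$, $x_n\uparrow x$, and $\tau_n\uparrow\tau$ on every sequence of tosses. If $c<p$, then for all $n\ge0$*

$$(1-cp^{-r})\,P(\tau>n)\ \le\ x-x_n\ \le\ x\,P(\tau>n). \tag{6}$$

PROOF. By (4) and (5), both $x_n$ and $\tau_n$ are nondecreasing in $n$. A player who waits until $\tau$ and then plays optimally for at most $m$ more tosses has expected payoff $x+v_m(r)-r$. Theorem 1 therefore forces $v_m(r)=r$ for all $m$, and so $\tau_n\le\tau$. If $c\ge p$, then $\tau_n=\tau=0$ and $x_n=x=0$. We may thus assume $c<p$, that is, $r\ge1$.

For $t=\min(\tau,n)$ the first inequality in (3) is an equality, by the Lemma. Here $a_k\ge P(\tau\le n)$ for $k\le r$, and $a_k=0$ for $k>r$. Hence $x_n\ge xP(\tau\le n)$, which is the upper bound in (6).

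For $t=\tau_n$, retain the term $k=r$ in (3) and bound the others as before. This gives

$$x-x_n\ \ge\ (1-cp^{-r})(1-a_r)\ \ge\ (1-cp^{-r})\,P(\tau_n<\tau). \tag{7}$$

Since $\tau_n\le n$, the lower bound in (6) follows.

Now (6) shows that $x_n\to x$, and then (7) shows that $P(\tau_n<\tau)\to0$. Suppose that $\lim\tau_n=j<\tau$ on some sequence, and let $w$ consist of its first $j$ tosses. Then $P(\tau_n<\tau)\ge P(w)>0$ for all large $n$, a contradiction. ∎

**4. Numerical examples.** When $r=1$ the bounds in (6) coincide, and $x_n=(1-c/p)(1-q^n)$. For $p=1/4$ and $c=1/16$ this gives $x_4=0.5126953\ldots$, in agreement with [7, Table 1].

For $p=1/2$ and $c=1/8$ we have $r=2$, $x=5/4$ and $P(\tau>10)=144/1024$. Thus (6) places $x-x_{10}$ between $0.070$ and $0.176$. The value from [7, Table 2] is $0.127$.

**5. Concluding remark. The truncated boundary.** We have had no need of the stopping boundary of the truncated game [7, Theorem 1 and (15)]. It states that, for $c\ge0$ and $m\ge1$,

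$$v_m(s)=s\quad\text{if and only if}\quad s\ge b_m,\qquad\text{where } b_m=\frac{p-c}{q}+x_{m-1}.$$

For completeness we include a proof, which is Starr's induction with the costs already paid removed. Put $u_m(s)=v_m(s)-s\ge0$. Conditioning on the next toss gives

$$u_m(s)=\max\{0,\ q(b_m-s)+p\,u_{m-1}(s+1)\}.$$

If $s<b_m$, this is positive. If $s\ge b_m$, then $u_{m-1}(s+1)=0$: this is trivial for $m=1$, and for $m>1$ it follows by induction because $s+1>b_m\ge b_{m-1}$. Hence $u_m(s)=0$.
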